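# Entropic Kernels on Finite Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Several kernels on probability distributions are known not to be positive definite, and the known counterexamples may have as few as four points. This paper determines, up to constant factors, how the size of the smallest counterexample depends on the bandwidth. For the parametrix approximation of the multinomial diffusion kernel at time $\tau$, with at least three outcomes, this size lies between $1/\tau+1$ and $4\pi^2/\tau+6$, whatever the number of outcomes. The lower bound reflects a general phenomenon: if $\psi$ is a symmetric, real-analytic, nondegenerate divergence on a compact subset of $\mathbb R^d$, then $e^{-t\psi}$ has a strictly positive definite Gram matrix on any $N$ distinct points once $t\ge CN$. The constant $C$ does not depend on how the points cluster. On compact convex bodies inside the simplex with at least three outcomes, linear growth is optimal for the symmetrized Kullback-Leibler divergence, for the Jensen-Tsallis divergences with $q>2$, and for the Jensen-Rényi divergences with $q>1$ (where the Rényi entropy has negative definite Hessian).

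## 1. Introduction

Many kernels on probability distributions have the form $e^{-t\psi}$, where $\psi$ is a divergence. Examples come from the symmetrized Kullback-Leibler (KL) divergence (Moreno *et al.*, 2003) and from the squared Fisher geodesic distance, which gives the heat kernel approximation of Lafferty and Lebanon (2005). Martins *et al.* (2008) obtained positive definite (pd) kernels from the Jensen-Tsallis (JT) family for $q\in[0,2]$ and from the Jensen-Rényi (JR) family for $q\in[0,1]$. They also found four distributions on which the heat kernel approximation fails to be pd when the diffusion time $\tau$ is large.

Later work has produced further negative results. The JT divergence is not a squared Hilbertian metric for certain $q>2$ (Briët & Harremoës, 2009). A geodesic Gaussian kernel is pd at all bandwidths only on flat spaces (Feragen *et al.*, 2015). It is pd at no bandwidth on whole spheres (Gneiting, 2013; Da Costa *et al.*, 2023) or on closed manifolds that are not simply connected (Li, 2023).

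A learning algorithm sees only finitely many points, so it matters how large a counterexample must be. Feragen and Hauberg (2016) and Li (2023) raised related quantitative questions. The usual observation is that a *fixed* Gram matrix tends to the identity as $t\to\infty$. The resulting threshold blows up when two points approach each other, so it gives no lower bound on the size of counterexamples. Indeed, on a whole sphere four points suffice at every bandwidth (Sec. 2).

We show that the simplex behaves differently. Our contributions are:

- For the heat kernel approximation, any $N\le 1+1/\tau$ distinct distributions have a strictly pd Gram matrix, for any number of outcomes. Conversely, with at least three outcomes, every nonempty open subset of the simplex contains a counterexample with fewer than $4\pi^2/\tau+6$ points.
- For every symmetric, real-analytic, nondegenerate divergence $\psi$ on a compact subset of $\mathbb R^d$ (Def. 2), a counterexample for $e^{-t\psi}$ needs at least $ct$ points. Here $c>0$ depends on $\psi$ and on the set.
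- Counterexamples with $O(1+t)$ points exist for the JT divergences with $q>2$, the JR divergences with $q>1$, and the symmetrized KL divergence, in every convex body of the open simplex with at least three outcomes. This matches the lower bound, which in the JR case requires a negative definite Hessian of the entropy.

Thus, with three or more outcomes, the upper limits on $q$ found by Martins *et al.* (2008) cannot be raised at any fixed bandwidth. On the sets just described, they disappear if $t$ grows linearly with the sample size, and slower growth is not enough.

The closest positive results concern entrywise functions of matrices. FitzGerald and Horn (1977) showed that entrywise powers with exponent at least $N-2$ preserve positivity of nonnegative $N\times N$ matrices. Belton *et al.* (2016) and Khare and Tao (2021) treated power series with small negative coefficients. We use the FitzGerald-Horn induction in Sec. 3, although the matrix being raised to a power here is itself indefinite. Sec. 4 adapts the integral operator method of Catlin and D'Angelo (1999), as developed by Varolin (2008) and Tan and To (2016). That method assumes a Cauchy-Schwarz inequality on an entire compact complex manifold. We have the inequality only near the real points, and the new step is to show that $N\le ct$ real points cannot detect its failure elsewhere.

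Sec. 2 fixes notation. Sec. 3 treats the heat kernel approximation, Sec. 4 proves the general lower bound, and Sec. 5 proves its optimality for entropic kernels. Sec. 6 concludes.

## 2. Background on Kernels

We write $\mathbb P^{n-1}$ for the simplex of distributions on $n$ outcomes, and $A\succeq0$ if $A$ is positive semidefinite. The entrywise product is $\odot$, and $F[A]\triangleq[F(A_{ij})]$. By Schur's theorem, $A,B\succeq0$ implies $A\odot B\succeq 0$.

**Definition 1** *The* witness number *$\nu(k)$ of a symmetric kernel $k$ on $\mathcal X$ is the least $N$ for which some $x_1,\dots,x_N\in\mathcal X$ give a matrix $[k(x_i,x_j)]$ with a negative eigenvalue. If $k$ is pd, then $\nu(k)=\infty$.*

Multiplying $k(x,y)$ by $b(x)b(y)$, with $b$ nowhere zero, does not change $\nu$. Schur's theorem gives

$$\nu(e^{-t\psi})\le\nu(e^{-jt\psi}),\qquad j=1,2,\dots \tag{1}$$

**Jet matrices** Let $k(s,s')=\sum_{i,j}\kappa_{ij}(s-s_0)^i(s'-s_0)^j$ be a real-analytic kernel on an interval. Its *$m$-jet* at $s_0$ is the matrix $[\kappa_{ij}]_{0\le i,j\le m}$. Taking divided differences exhibits the $m$-jet as a limit of matrices congruent to Gram matrices on $m+1$ points. Therefore

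$$\text{the $m$-jet has a negative eigenvalue}\ \Longrightarrow\ \nu(k)\le m+1. \tag{2}$$

An invertible analytic change of variable acts on the jet by an invertible triangular congruence. So does multiplication by $b(s)b(s')$, for analytic $b$ with $b(s_0)\neq0$.

**The whole sphere** Witness numbers need not grow with $t$. Let $\psi$ be the squared geodesic distance on the unit sphere, and let $x,y$ be at distance $\epsilon$. The weights $(1,-1,1,-1)$ on $(x,y,-x,-y)$ give the quadratic form

$$4\big(1-e^{-t\epsilon^2}+e^{-t\pi^2}-e^{-t(\pi-\epsilon)^2}\big)=-8\pi te^{-t\pi^2}\epsilon+O(\epsilon^2).$$

Hence $\nu(e^{-t\psi})\le4$ for all $t>0$. Note that $\psi$ is not analytic at antipodal pairs.

## 3. The Heat Kernel Approximation

Up to a positive constant, the kernel of Lafferty and Lebanon (2005) is

$$k_{heat}(\mathbf p,\mathbf p')=f\big(\langle\sqrt{\mathbf p},\sqrt{\mathbf p'}\rangle\big),\qquad f(x)\triangleq\exp\Big(-\frac{\arccos^2x}{\tau}\Big), \tag{3}$$

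where square roots are taken coordinatewise. Let $\mathcal C_N$ be the cone of positive semidefinite $N\times N$ matrices with nonnegative entries. Every Gram matrix of (3) is $f[A]$ for some $A\in\mathcal C_N$.

To prove the lower bound, we write $f$ as an infinite product of functions, each close to a polynomial of degree $N-1$ with positive coefficients. We begin with the inequality that controls the errors.

### 3.1. An Entrywise Inequality

The following induction is due to FitzGerald and Horn (1977).

**Proposition 1** *Let $F$ be smooth on $\mathbb R_+$. Suppose that $F^{(j)}[\mathbf u\mathbf u^T]\succeq0$ for all $0\le j<N$ and $\mathbf u\in\mathbb R_+^{N-j}$. Then $F[A]\succeq0$ for all $A\in\mathcal C_N$.*

*Proof:* The case $N=1$ is immediate. Otherwise, let $\mathbf u$ be the last column of $A$ divided by $\sqrt{A_{NN}}$, or $\mathbf u=\mathbf 0$ if $A_{NN}=0$. Then $A-\mathbf u\mathbf u^T\succeq0$ has zero last row and column, and

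$$F[A]=F[\mathbf u\mathbf u^T]+\int_0^1(A-\mathbf u\mathbf u^T)\odot F'\big[sA+(1-s)\mathbf u\mathbf u^T\big]\,ds.$$

Apply the induction hypothesis to $F'$ on the leading block of order $N-1$. □

**Proposition 2** *Let $h$ be smooth on $\mathbb R$, with $[h^{(i+j)}(s)]_{0\le i,j\le M}$ strictly pd for every $s$. Then $[h(s_i+s_j)]_{0\le i,j\le M}$ is strictly pd whenever $s_0<\dots<s_M$.*

*Proof:* We use the classical Wronskian criterion (Karlin, 1968, Ch. 2): if the Wronskians $W(u_0,\dots,u_j)$, $0\le j\le r$, are positive on an interval, then $\det[u_j(s_i)]_{0\le i,j\le r}>0$ for increasing $s_i$ in that interval.

Applied to $u_j(s)=h^{(j)}(s+s')$, it gives $\det[h^{(j)}(s_i+s')]_{0\le i,j\le r}>0$ for all $s'$ and all $r\le M$. These determinants are the Wronskians of the functions $s'\mapsto h(s_i+s')$. A second application shows that all leading principal minors of $[h(s_i+s_j)]$ are positive. □

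**Proposition 3** *For either sign, the function $F(x)=2^N(1+x)^{N-1}\pm(1+x)^{-1}$ satisfies $F[A]\succeq0$ for all $A\in\mathcal C_N$.*

*Proof:* By continuity we may replace $2^N$ by any $C>2^N$. Fix $0\le j<N$ and put $M=N-1-j$. Then

$$\frac{F^{(j)}(x)}{j!}=C\binom{N-1}{j}(1+x)^M\pm(-1)^j(1+x)^{-1-j}.$$

We claim that the $M$-jet of the kernel $F^{(j)}(uu')$ is strictly pd at each point $\tan\alpha$, $0<\alpha<\pi/2$. Substitute

$$u=\frac{\sin\alpha+w\cos\alpha}{b(w)},\qquad b(w)=\cos\alpha-w\sin\alpha,$$

so that $1+uu'=(1+ww')/(b(w)b(w'))$. After multiplication by $b(w)^Mb(w')^M/j!$, the kernel becomes

$$C\binom{N-1}{j}(1+ww')^M\pm(-1)^j\,b(w)^Nb(w')^N(1+ww')^{-1-j}.$$

At $w=0$, the $M$-jet of the first term is diagonal, with entries at least $C\binom{N-1}{j}$. The $M$-jet of the second is $T\Lambda T^T$. Here $\Lambda$ is diagonal, with entries of modulus $\binom{l+j}{j}\le\binom{N-1}{j}$ for $0\le l\le M$. The matrix $T$ represents multiplication by $b^N$ modulo $w^{M+1}$, so Parseval's identity gives

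$$\|T\|\le\max_{|w|=1}|b(w)|^N\le2^{N/2}.$$

The claim follows because $C>2^N$.

Now change variables to $u=e^s$. The claim is the hypothesis of Prop. 2 for $h(s)=F^{(j)}(e^s)$. Thus $F^{(j)}[\mathbf u\mathbf u^T]\succeq0$ for vectors with $M+1=N-j$ distinct positive entries, and by continuity for all $\mathbf u\in\mathbb R_+^{N-j}$. Prop. 1 completes the proof. □

### 3.2. The Lower Bound

**Proposition 4** *Let $\tau>0$ and $N\le1+1/\tau$. For every $n$, the Gram matrix of $k_{heat}$ on any $N$ distinct points of $\mathbb P^{n-1}$ is strictly pd.*

*Proof:* We may assume $m\triangleq N-1\ge1$. Put $L=m\tau/2\le1/2$.

*Factorization.* For $x\in[0,1]$,

$$-\arccos^2x=2\int_0^\infty\ln\frac{x+\cosh v}{1+\cosh v}\,dv.$$

Indeed, both sides vanish at $x=1$, and their derivatives agree because $\int_0^\infty(\cos\theta+\cosh v)^{-1}dv=\theta/\sin\theta$. Therefore

$$f(x)=\prod_{j\ge0}\frac{g_j(x)}{g_j(1)},\qquad g_j(x)=\exp\Big(\frac mL\int_{jL}^{(j+1)L}\ln(x+\cosh v)\,dv\Big). \tag{4}$$

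Fix $j$ and let $a(v)=\cosh(jL+v)/\cosh(jL)$. Then $g_j(x)$ is a positive multiple of $g(x/\cosh(jL))$, where

$$g(z)=\exp\Big(\frac mL\int_0^L\ln(z+a(v))\,dv\Big).$$

On $[0,L]$ we have $0\le a'\le e^L$, and $a$ increases from $1$ to $a_1\le e^{1/2}<5/3$.

*Polynomial part.* With the principal logarithm, $g$ is holomorphic off $(-\infty,-1]$. Across $(-\infty,-a_1)$ its exponent jumps by $2\pi im$, so $g$ is in fact holomorphic off $[-a_1,-1]$. It is bounded near this segment, and $g(z)\sim z^m$ at infinity. At a point $-a(v')$ of the segment, its boundary values satisfy

$$|g|^{1/m}\le\exp\Big(\frac1L\int_0^L\ln\big(e^L|v-v'|\big)\,dv\Big)\le Le^{L-1}<\frac13.$$

The middle inequality holds because the integral is largest at $v'=0$ and $v'=L$. Cauchy's formula now gives $g=P+r$, where $P$ is a real monic polynomial of degree $m$ and

$$r(z)=\int_1^{a_1}\frac{\rho(s)}{z+s}\,ds,\qquad \rho\text{ real},\quad|\rho|\le\frac{3^{-m}}{\pi}.$$

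If $\operatorname{Re}z\ge-2/3$, then $|g(z)|\ge3^{-m}$ and $|r(z)|\le(2/\pi)3^{-m}$. Hence every zero of $P$ has real part below $-2/3$. Factoring over $\mathbb R$ shows that $P$ has nonnegative coefficients as a polynomial in $x+2/3$. For $A\in\mathcal C_N$ it follows that

$$P[A]\succeq B\triangleq\big[(A_{il}+2/3)^m\big].$$

*Remainder.* For $s\ge1$, Prop. 3 applied to $A/s$ gives

$$\pm\big[(A_{il}+s)^{-1}\big]\preceq\frac{2^{m+1}}s\big[(1+A_{il}/s)^m\big]\preceq2^{m+1}\big[(1+\tfrac32A_{il})^m\big]=2\cdot3^mB.$$

The second inequality follows by comparing coefficients. Integrating against $\rho$ gives $\pm r[A]\preceq\frac4{3\pi}B$, and so $g[A]\succeq B/2$.

*Conclusion.* Take $A_{il}=\langle\sqrt{\mathbf p_i},\sqrt{\mathbf p_l}\rangle$. Each factor in (4) yields a positive semidefinite matrix with unit diagonal. For $j=0$, the matrix $B$ is the Gram matrix of an inhomogeneous polynomial kernel of degree $N-1$ on $N$ distinct vectors. It is strictly pd because polynomials of that degree interpolate arbitrary data there. The first factor is therefore $\succeq\epsilon I$ for some $\epsilon>0$, and Schur's theorem gives $f[A]\succeq\epsilon I$. □

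### 3.3. Counterexamples of Linear Size

The counterexamples consist of two short rows of points, mirrored across a geodesic.

**Proposition 5** *Let $n\ge3$ and $\tau>0$. On every nonempty open subset of $\mathbb P^{n-1}$,*

$$\frac1\tau+1<\nu(k_{heat})<\frac{4\pi^2}\tau+6.$$

*Proof:* The first inequality is Prop. 4. Put $a=2/\tau$, and let $m$ be the least odd integer with $m\ge\pi^2a$. We construct a counterexample with at most $2(m+1)<4\pi^2/\tau+6$ points.

Let $\mathbf p$ be a point of the open set with positive coordinates. Complete $\mathbf x=\sqrt{\mathbf p}$ to an orthonormal triple $\mathbf x,\mathbf y,\mathbf z$. For small $s_i$ and $\epsilon$, the unit vectors

$$\cos\epsilon\,(\mathbf x\cos s_i+\mathbf y\sin s_i)\pm\mathbf z\sin\epsilon,\qquad 0\le i\le m,$$

are square roots of distributions in the open set. With weights $\pm c_i$, their quadratic form is

$$4\epsilon^2\sum_{i,j}c_ic_jf'(\cos(s_i-s_j))+o(\epsilon^2).$$

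Now $f'(\cos\theta)=ae^{-a\theta^2/2}\,\theta/\sin\theta$. By (2), it suffices to show that the coefficient $\kappa$ of $(ss')^m$ in

$$e^{ass'}\frac{s-s'}{\sin(s-s')}$$

is negative, since $\kappa$ is a diagonal entry of the $m$-jet at $0$.

We use the expansion

$$\frac\theta{\sin\theta}=1+2\sum_{j\ge1}\sum_{l\ge1}(-1)^{l-1}\Big(\frac\theta{l\pi}\Big)^{2j}.$$

The coefficient of $(ss')^j$ in $(s-s')^{2j}$ is $(-1)^j\binom{2j}j$. Let $Y=(2\cos U/\pi)^2$, with $U$ uniform on $[0,\pi]$, so that $\mathbb E[Y^j]=\binom{2j}j\pi^{-2j}$. Then

$$\kappa=\frac{a^m}{m!}-2\,\mathbb E\sum_{l\ge1}(-1)^{l-1}\sigma(Y/l^2),\qquad\sigma(y)\triangleq-\sum_{j=1}^m\frac{(-y)^ja^{m-j}}{(m-j)!}.$$

Since $m$ is odd, Taylor's formula for $e^{-a/y}$ gives

$$\sigma(y)=y^me^{-a/y}+\frac{a^m}{(m-1)!}\int_0^1(1-u)^{m-1}e^{-ua/y}\,du.$$

Both terms increase with $y$ and vanish as $y\to0$. The alternating sum is therefore at least $\sigma(Y)-\sigma(Y/4)\ge\frac34Y^me^{-a/Y}$.

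Jensen's inequality, under the law tilted by $Y^m$, gives

$$\frac{\mathbb E[Y^me^{-a/Y}]}{\mathbb E[Y^m]}\ge\exp\Big(-a\frac{\mathbb E[Y^{m-1}]}{\mathbb E[Y^m]}\Big)=\exp\Big(-\frac{a\pi^2m}{4m-2}\Big)\ge e^{-(m+1)/4}.$$

Finally, $(2m)!/m!\ge\exp\int_m^{2m}\ln x\,dx=(4m/e)^m$. Hence

$$m!\,\pi^{2m}\kappa\le m^m\Big(1-\tfrac32(4/e)^me^{-(m+1)/4}\Big)<0,$$

because both $3/2$ and $4/e$ exceed $e^{1/4}$. □

## 4. Kernels from Analytic Divergences

The factorization (4) is special to the Fisher distance. We now prove a linear lower bound in general, at the price of a constant that may depend on the dimension.

**Definition 2** *Let $\mathcal X\subset\mathbb R^d$ be compact. A* regular divergence *on $\mathcal X$ is a symmetric real-analytic function $\psi$ on $\mathcal U\times\mathcal U$, for some open $\mathcal U\supset\mathcal X$, such that:* **(i)** *$\psi(x,x)=0$ and $\psi(x,y)>0$ for distinct $x,y\in\mathcal X$;* **(ii)** *the matrix $[-\partial_{x_k}\partial_{y_l}\psi(x,x)]$ is strictly pd for each $x\in\mathcal X$.*

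Examples include the squared geodesic distance of an analytic Riemannian metric on a small closed ball, and the Jensen difference of an analytic function with negative definite Hessian on a convex set. Throughout this section, constants depend only on $\psi$ and $\mathcal X$.

### 4.1. Passing to a Complex Neighborhood

Extend $\psi$ holomorphically to $W\times W$, where $W\subset\mathbb C^d$ consists of the points within a small distance of $\mathcal X$. The extension is symmetric and satisfies $\overline{\psi(z,w)}=\psi(\bar z,\bar w)$. The functions

$$\phi(z)\triangleq-\psi(z,\bar z),\qquad D(z,w)\triangleq\psi(z,\bar w)+\psi(w,\bar z)+\phi(z)+\phi(w) \tag{5}$$

are therefore real. The second is the *diastasis* of Calabi (1953).

Let $L_z(\zeta)=\sum_{k,l}\partial_{z_k}\partial_{\bar z_l}\phi(z)\,\zeta_k\bar\zeta_l$. Taylor's formula gives $D(z,z+\zeta)=L_z(\zeta)+O(|\zeta|^3)$. After shrinking $W$, there is $\gamma>0$ such that

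$$L_z(\zeta)\ge\gamma|\zeta|^2,\qquad D(z,w)\ge\gamma|z-w|^2\qquad(z,w\in W). \tag{6}$$

Near the diagonal this follows from (ii). Away from it, it follows from (i) and compactness, since $D=2\psi$ on $\mathcal X\times\mathcal X$.

Next, choose polynomials $\ell_1,\dots,\ell_J$, with $\operatorname{Re}\ell_j\le0$ on $\mathcal X$, such that

$$\Omega\triangleq\{z:\operatorname{Re}\ell_j(z)<2\text{ for all }j\}$$

has compact closure in $W$. To do so, start with $\pm iz_k$ and $\pm z_k-R$, for large $R$, which confine $\Omega$ to a box. Each point $x+iy\notin\mathcal X$ can be cut off by a positive multiple of

- $-i\sum_ky_kz_k$, if $y\ne0$;
- $\operatorname{dist}(x,\mathcal X)^2-\sum_k(z_k-x_k)^2$, if $y=0$.

Finitely many of these cut off the part of the closed box lying outside a small neighborhood of $\mathcal X$.

The open set $\Omega$ is pseudoconvex, since $-\sum_j\ln(2-\operatorname{Re}\ell_j)$ is a plurisubharmonic exhaustion. Let $\Omega'\subset\Omega$ be the compact set on which all $\operatorname{Re}\ell_j\le1$.

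Norms and inner products below are those of $L^2(\Omega,e^{-t\phi})$. Let $\mathcal H$ be its subspace of holomorphic functions, and define

$$(\mathcal Kg)(z)\triangleq\int_\Omega e^{-t\psi(z,\bar w)}g(w)\,e^{-t\phi(w)}\,dw.$$

The next estimate is a local version of the argument of Catlin and D'Angelo (1999) and Tan and To (2016).

**Proposition 6** *There are $c_1,C_1>0$ such that, for all sufficiently large $t$ and all $g\in\mathcal H$ with $\|g\|=1$,*

$$t^d\langle\mathcal Kg,g\rangle\ge c_1-C_1t^{-1/5}-C_1\|g\,1_{\Omega\setminus\Omega'}\|.$$

*Proof:* We have $|e^{-t\psi(z,\bar w)}|\,e^{-t\phi(z)/2-t\phi(w)/2}=e^{-tD(z,w)/2}$. By (6) and Young's convolution inequality on $\mathbb R^{2d}$, this gives $\|\mathcal K\|\le Ct^{-d}$.

For $z\in\Omega'$, let $G_z(w)=g(w)e^{t\psi(w,\bar z)+t\phi(z)}$. This function is holomorphic in $w$, equals $g(z)$ at $w=z$, and satisfies

$$(\mathcal Kg)(z)=\int_\Omega G_z(w)e^{-tD(z,w)}dw,$$

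$$|G_z(w)|e^{-t\phi(z)/2}=|g(w)|e^{-t\phi(w)/2}e^{tD(z,w)/2}.$$

For large $t$, the ball $B_z$ of radius $t^{-2/5}$ about $z$ lies in $\Omega$. Since $L_z(e^{i\theta}\zeta)=L_z(\zeta)$, the mean value property gives

$$\int_{B_z}G_z(w)e^{-tL_z(w-z)}dw=\mu(z)g(z),\qquad\mu(z)\triangleq\int_{B_z}e^{-tL_z(w-z)}dw\ge c_1t^{-d}.$$

On $B_z$ we have $t\,|D(z,w)-L_z(w-z)|\le Ct^{-1/5}$, while off $B_z$ we have $t|z-w|^2\ge t^{1/5}$. In both cases,

$$\big|e^{-tD(z,w)}-1_{B_z}(w)e^{-tL_z(w-z)}\big|\,e^{tD(z,w)/2}\le Ct^{-1/5}e^{-\gamma t|z-w|^2/4}.$$

Young's inequality yields $\|(\mathcal Kg-\mu g)1_{\Omega'}\|\le Ct^{-d-1/5}$. Writing $\epsilon=\|g1_{\Omega\setminus\Omega'}\|\le1$ and splitting the inner product over $\Omega'$ and its complement, we obtain

$$t^d\langle\mathcal Kg,g\rangle\ge c_1(1-\epsilon^2)-Ct^{-1/5}-C\epsilon.\qquad\square$$

### 4.2. Concentration near the Real Points

We need to show that the functions $g$ associated with $N$ points of $\mathcal X$ have little mass outside $\Omega'$. We start with a fact about matrices, whose proof borrows the extrapolation idea of the power sum method (Turán, 1984).

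**Proposition 7** *Let $T$ act on an $N$-dimensional complex Hilbert space, with all eigenvalues in $\{\operatorname{Re}z\le0\}$. Suppose that $\|T^*v\|^2\le\|Tv\|^2+h\|v\|^2$ for all $v$. Then $Q\triangleq(T+T^*)/2\preceq\sqrt{5Nh}\,I$.*

*Proof:* Let $\beta$ be the largest eigenvalue of $Q$, with unit eigenvector $v$. We may assume $\beta>0$. Put $u(s)=\ln\|e^{sT}v\|$ and $w=e^{sT}v/\|e^{sT}v\|$. Differentiation gives $u'=\langle Qw,w\rangle$ and

$$u''=2\big(\|Qw\|^2-\langle Qw,w\rangle^2\big)+\tfrac12\big(\|Tw\|^2-\|T^*w\|^2\big)\ge-h/2.$$

Thus $u(s)\ge\beta s-hs^2/4$ for $s\ge0$.

Since $Q\preceq\beta I$, the matrix $B=e^{T/\beta}$ has norm at most $e$. Its eigenvalues $\lambda_1,\dots,\lambda_N$ lie in the closed unit disc. By Newton interpolation and the Cayley-Hamilton theorem,

$$B^{10N}=\sum_{k=0}^{N-1}\delta_k\prod_{i=1}^k(B-\lambda_iI),$$

where $\delta_k$ is the divided difference of $z^{10N}$ at $\lambda_1,\dots,\lambda_{k+1}$. Each $\delta_k$ is a sum of $\binom{10N}k$ monomials in the $\lambda_i$. Hence

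$$\|B^{10N}\|\le(e+1)^N\sum_{k\le N}\binom{10N}k\le\big(10e(e+1)\big)^N<e^{5N}.$$

Taking $s=10N/\beta$ gives $10N-25hN^2/\beta^2\le5N$, that is, $\beta^2\le5Nh$. □

Fix distinct $x_1,\dots,x_N\in\mathcal X$. Let $b_i\in\mathcal H$ represent evaluation at $x_i$, and let $V$ be the span of the $b_i$. Since $\mathcal H$ contains all polynomials, the $b_i$ are linearly independent.

**Proposition 8** *There is $C_2$ such that, if $t\ge C_2N$, then every $g\in V$ satisfies $\|g1_{\Omega\setminus\Omega'}\|^2\le C_2(N/t)\|g\|^2$.*

*Proof:* We use the following estimate (Hörmander, 1990, Lemma 4.4.1). On a pseudoconvex open set, let the weight be $e^{-\varphi}$, where the complex Hessian of $\varphi\in C^2$ is at least $cI$ for some $c>0$. Then every square integrable $\bar\partial$-closed $(0,1)$-form $\omega$ equals $\bar\partial u$ for some $u$ with $\|u\|^2\le(2/c)\|\omega\|^2$.

Fix $\ell=\ell_j$. Let $\Pi$ and $P$ be the orthogonal projections of $L^2$ onto $\mathcal H$ and $V$. For $v\in\mathcal H$, apply the estimate to $\omega=\bar\partial(\bar\ell v)=v\,\overline{\partial\ell}$. Since $\bar\ell v-u\in\mathcal H$, we get

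$$\|(I-\Pi)(\bar\ell v)\|^2\le h\|v\|^2,\qquad h\triangleq\frac{2\sup_\Omega|\partial\ell|^2}{\gamma t}. \tag{7}$$

The reproducing property gives $\Pi(\bar\ell b_i)=\overline{\ell(x_i)}\,b_i$. Thus $Tv=\Pi(\bar\ell v)$ maps $V$ into itself, its eigenvalues have nonpositive real part, and $T^*v=P(\ell v)$. For $v\in V$, (7) gives

$$\|T^*v\|^2+\|(I-P)(\ell v)\|^2=\|\ell v\|^2=\|\bar\ell v\|^2\le\|Tv\|^2+h\|v\|^2. \tag{8}$$

Sum (8) over an orthonormal basis of $V$. The Hilbert-Schmidt norms of $T$ and $T^*$ cancel, so the map $v\mapsto(I-P)(\ell v)$ has norm at most $\sqrt{Nh}$ on $V$. Also $(I-P)(\bar\ell v)=(I-\Pi)(\bar\ell v)$ on $V$, and this is controlled by (7).

Let $Z$ be multiplication by $\operatorname{Re}\ell$, and let $Q=PZ|_V=(T+T^*)/2$. The preceding bounds and Prop. 7 give

$$\|(I-P)Z|_V\|\le\sqrt{Nh},\qquad Q\preceq\sqrt{5Nh}\,I.$$

If $t/N$ is large enough, then $Q\preceq I/2$.

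We finish with the argument of Davis and Kahan (1970). Let $E$ be multiplication by the indicator of $\{\operatorname{Re}\ell>1\}$. It commutes with $Z$, and $Z\succeq I$ on its range. On $V$ we have $ZE-EQ=E(I-P)Z$. Integrating the derivative of $e^{-sZ}Ee^{sQ}g$ gives

$$Eg=\int_0^\infty e^{-sZ}E(I-P)Ze^{sQ}g\,ds.$$

The integrand has norm at most $e^{-s/2}\sqrt{Nh}\,\|g\|$, so $\|Eg\|^2\le4Nh\|g\|^2$. Now sum over $j$. □

### 4.3. The Lower Bound

**Proposition 9** *Let $\psi$ be a regular divergence on a compact set $\mathcal X\subset\mathbb R^d$. There is $C=C(\psi,\mathcal X)$ such that $[e^{-t\psi(x_i,x_j)}]$ is strictly pd for all $N$, all distinct $x_1,\dots,x_N\in\mathcal X$, and all $t\ge CN$.*

*Proof:* Let $\mathbf c\in\mathbb R^N$ be nonzero, scaled so that $g=\sum_ic_ib_i$ has norm one. The reproducing property gives $(\mathcal Kg)(z)=\sum_jc_je^{-t\psi(z,x_j)}$. Using it again,

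$$\langle\mathcal Kg,g\rangle=\sum_{i,j}c_ic_je^{-t\psi(x_i,x_j)}.$$

By Props. 6 and 8, this is at least

$$t^{-d}\Big(c_1-C_1t^{-1/5}-C_1\sqrt{C_2N/t}\Big),$$

which is positive when $t/N$ is large enough. □

## 5. Tsallis, Rényi and Kullback-Leibler Kernels

Recall the Tsallis and Rényi entropies,

$$S_q(\mathbf p)=\frac{1-\sum_ip_i^q}{q-1},\qquad R_q(\mathbf p)=\frac{\ln\sum_ip_i^q}{1-q}.$$

The JT and JR divergences are the Jensen differences

$$J_\Psi(\mathbf p,\mathbf p')=\Psi\Big(\frac{\mathbf p+\mathbf p'}2\Big)-\frac{\Psi(\mathbf p)+\Psi(\mathbf p')}2$$

for $\Psi=S_q$ and $\Psi=R_q$. On the simplex, the JT kernel $k_q$ of Martins *et al.* (2008) differs from $-J_{S_q}$ by terms depending on a single argument. Hence $e^{tk_q}$ and $e^{-tJ_{S_q}}$ have the same witness number.

### 5.1. A Criterion for Linear Counterexamples

An inequality $D(z,w)<0$ says that the continued kernel violates the Cauchy-Schwarz inequality at two complex points. We show that $O(t)$ real points detect such a violation.

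**Proposition 10** *Let $\psi$ be real and symmetric on $I\times I$, where $I$ is an open interval. Suppose that it extends holomorphically to $G\times G$, where $G\supset I$ is a simply connected proper subdomain of $\mathbb C$, invariant under conjugation. If $D(z_1,z_2)<0$ for some $z_1,z_2\in G$, then $\nu(e^{-t\psi})\le Ct$ on $I$, for some $C$ and all $t\ge1$.*

*Proof:* Let $\chi$ map the unit disc conformally onto $G$, with $\chi(0)\in I$ and $\chi'(0)>0$. By uniqueness, $\chi$ commutes with conjugation. Put $k(\zeta,\zeta')=e^{-t\psi(\chi(\zeta),\chi(\zeta'))}$ and $\zeta_i=\chi^{-1}(z_i)$.

Rescale the Hermitian $2\times2$ matrix $[k(\zeta_i,\bar\zeta_j)]$ to have unit diagonal. Its off-diagonal entries then have modulus $e^{t|D(z_1,z_2)|/2}$, so it has an eigenvalue below $-|D(z_1,z_2)|/2$.

Choose $\max_i|\zeta_i|<r_1<r_2<1$, and truncate the Taylor series of $k$ to degree $m$ in each variable. By Cauchy's estimates, the rescaled entries change by at most $C'e^{Mt}(r_1/r_2)^m$, with $C'$ and $M$ independent of $t$ and $m$. So for some $m=O(t)$, the truncated matrix still has a negative eigenvalue. This would be impossible if the $m$-jet of $k$ at $0$ were positive semidefinite. Now apply (2). □

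### 5.2. Matching Bounds

**Proposition 11** *Let $n\ge3$, and let $\mathcal X$ be a compact convex set with nonempty interior, contained in the interior of $\mathbb P^{n-1}$. Let $\psi$ be one of the following:*

**(a)** *$J_{S_q}$, with $q>2$;*

**(b)** *$J_{R_q}$, with $q>1$;*

**(c)** *the symmetrized KL divergence $\sum_i(p_i-p_i')\ln(p_i/p_i')$.*

*Then there is $C$ such that $\nu(e^{-t\psi})\le C(1+t)$ on $\mathcal X$ for all $t>0$. There is also $c>0$ such that $\nu(e^{-t\psi})\ge ct$ for all $t>0$, provided in case (b) that $R_q$ has negative definite Hessian on $\mathcal X$.*

Interiors and Hessians are taken within the affine hull of the simplex. The proviso holds for every $q>1$ if $\mathcal X$ is close enough to the uniform distribution, where $\sum_ip_i^q$ has a nondegenerate minimum.

*Proof:* Under the stated conditions $\psi$ is regular, so the lower bound is Prop. 9. By (1), it suffices to prove the upper bound for large $t$.

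Except when $q=3$ in (a), we restrict $\psi$ to a segment

$$\mathbf p(z)=\big(a(1+z),\,a(1-z),\,p_3,\dots,p_n\big),\qquad z\in I\subset(-1,1),$$

inside $\mathcal X$. We shrink $I$ whenever convenient.

**The KL divergence** Here $\psi(z,w)=a(z-w)(\theta(z)-\theta(w))$, where $\theta(z)=\ln(1+z)-\ln(1-z)$. Take $G=\mathbb C\setminus\{x\in\mathbb R:|x|\ge1\}$. Then

$$D(z,w)=2a\operatorname{Re}\big[(z-w)\overline{(\theta(z)-\theta(w))}\big].$$

Since $\theta'(2+i)=-1/(1+2i)$ has negative real part, $D<0$ at distinct points near $2+i$. Prop. 10 applies.

In the remaining cases, let $F(z)=-\Psi(\mathbf p(z))$. If $F$ is holomorphic on a convex domain $G\supset I$ invariant under conjugation, then $D(z,\bar z)=2F(\operatorname{Re}z)-2\operatorname{Re}F(z)$. So Prop. 10 applies as soon as

$$\operatorname{Re}F(x+iy)>F(x)\quad\text{for some }x+iy\in G. \tag{9}$$

Condition (9) is the failure of the classical ridge property of Laplace transforms. Write $\Sigma(z)=(1+z)^q+(1-z)^q$, which is holomorphic in the strip $|\operatorname{Re}z|<1$.

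**The JR divergence** We have $F=\ln(a^q\Sigma+b)/(q-1)$, with $b>0$. The function $a^q\Sigma+b$ has countably many zeros, so some vertical line through a point $x\in I$ avoids them.

On this line $|\Sigma(x+iy)|\to\infty$ as $y\to\infty$. Indeed, $\Sigma(x+iy)\sim2y^q\cos(q\pi/2)$ unless $q$ is an odd integer, in which case $\Sigma$ is a nonconstant polynomial. Thus (9) holds for some $y$. For $G$ we take a thin zero-free rectangle around the segment from $x-iy$ to $x+iy$.

**The JT divergence, $q>3$** Up to an additive constant, $F=B\Sigma$ with $B>0$. For $0\le\alpha<\pi/2$,

$$\Sigma(i\tan\alpha)=\frac{2\cos(q\alpha)}{\cos^q\alpha}.$$

This exceeds $\Sigma(0)=2$ at $\alpha=2\pi/q$ if $q>4$, and for $\alpha$ near $\pi/2$ if $3<q\le4$. So (9) holds in the strip.

**The JT divergence, $q=3$** Use instead a segment in the direction $(2,-1,-1,0,\dots,0)$. Then $F$ is a polynomial of degree exactly three, so $F''(x)<0$ at some real $x$. Since $\operatorname{Re}F(x+iy)=F(x)-F''(x)y^2/2$, condition (9) holds in a large disc.

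**The JT divergence, $2<q<3$** Again we may take $F=B\Sigma$. This time we use the branch point at $1$. Choose $x\in I$ with $x>0$, exchanging the first two outcomes if necessary, and put $\rho=1-x$.

Let $a_j$ be the $j$th Taylor coefficient of $e^{tF}$ at $x$. For even $j$, the number $2^{-j}\binom j{j/2}a_j$ is a diagonal entry of the $(j/2)$-jet of $e^{tF((z+w)/2)}$. This kernel has the same witness number as $e^{-t\psi}$ on $I$. By (2), it suffices to find an even $j=O(t)$ with $a_j<0$.

Apply Cauchy's formula on the disc $|z-x|<1$, slit along $[1,1+x]$. On the upper side of the slit, $\operatorname{Im}F(1+s)=-B's^q$, where $B'=B\sin(\pi q)>0$. Therefore

$$a_j=-\frac{e^{tF(1)}}{\pi\rho^{j+1}}\int_0^x\eta(s)\sin(tB's^q)\,ds+O(e^{Mt}), \tag{10}$$

uniformly in $j$, where

$$\eta(s)=e^{t(\operatorname{Re}F(1+s)-F(1))}(1+s/\rho)^{-j-1}.$$

Here $M$ is chosen so that $|F|\le M$ on the slit disc and $|\operatorname{Re}F(1+s)-F(1)|\le Ms$ on $[0,x]$.

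Fix $K$ so large that $K\ln(1/\rho)>2M$ and $K\ln(1+s/\rho)\ge(M+1)s$ on $[0,x]$. For $t\ge1$, take an even $j\in[Kt,Kt+2]$. Then $e^{-C'ts}\le\eta(s)\le e^{-ts}$ for a constant $C'$.

Since $\sin u\ge u-u^2$ for $u\ge0$, the integral in (10) is at least $c't^{-q}-C''t^{1-2q}$ for constants $c',C''>0$. For large $t$ this exceeds $c't^{-q}/2$. By the choice of $K$, the factor $e^{tF(1)}\rho^{-j-1}$ is exponentially larger than $e^{Mt}$. Hence $a_j<0$ for all large $t$. □

## 6. Conclusion

The four-point counterexample of Martins *et al.* (2008) has analogues at every diffusion time, but the smallest of them has order $1/\tau$ points as $\tau\to0$. In particular, $\tau\le1/(N-1)$ guarantees a convex SVM dual on any $N\ge2$ documents, for any vocabulary. This is a statement about worst-case definiteness, and we make no claim that such bandwidths classify well.

A linear lower bound holds for every regular divergence on a compact set. Under the conditions of Prop. 11, it is attained by the exponentiated JT and JR kernels above their known pd ranges, and by the exponentiated symmetrized KL kernel.

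Two questions remain open. One is the constant in Prop. 5, where the bounds differ by a factor of $4\pi^2$. The other is how the constants in Prop. 11 depend on $q$, on $n$, and on the distance to the boundary of the simplex.

## References

Belton, A., Guillot, D., Khare, A., & Putinar, M. (2016). Matrix positivity preservers in fixed dimension. I. *Adv. Math.*, *298*.

Briët, J., & Harremoës, P. (2009). Properties of classical and quantum Jensen-Shannon divergence. *Phys. Rev. A*, *79*.

Calabi, E. (1953). Isometric imbedding of complex manifolds. *Ann. Math.*, *58*.

Catlin, D., & D'Angelo, J. (1999). An isometric imbedding theorem for holomorphic bundles. *Math. Res. Lett.*, *6*.

Da Costa, N., Mostajeran, C., & Ortega, J.-P. (2023). The Gaussian kernel on the circle and spaces that admit isometric embeddings of the circle. arXiv:2302.10623.

Davis, C., & Kahan, W. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, *7*.

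Feragen, A., & Hauberg, S. (2016). Open problem: Kernel methods on manifolds and metric spaces. What is the probability of a positive definite geodesic exponential kernel? *Proc. COLT*.

Feragen, A., Lauze, F., & Hauberg, S. (2015). Geodesic exponential kernels: When curvature and linearity conflict. *Proc. CVPR*.

FitzGerald, C., & Horn, R. (1977). On fractional Hadamard powers of positive definite matrices. *J. Math. Anal. Appl.*, *61*.

Gneiting, T. (2013). Strictly and non-strictly positive definite functions on spheres. *Bernoulli*, *19*.

Hörmander, L. (1990). *An introduction to complex analysis in several variables* (3rd ed.). North-Holland.

Karlin, S. (1968). *Total positivity*. Stanford University Press.

Khare, A., & Tao, T. (2021). On the sign patterns of entrywise positivity preservers in fixed dimension. *Amer. J. Math.*, *143*.

Lafferty, J., & Lebanon, G. (2005). Diffusion kernels on statistical manifolds. *JMLR*, *6*.

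Li, S. (2023). Gaussian kernels on non-simply-connected closed Riemannian manifolds are never positive definite. arXiv:2303.06558.

Martins, A. F. T., Figueiredo, M. A. T., Aguiar, P. M. Q., Smith, N. A., & Xing, E. P. (2008). Nonextensive entropic kernels. *Proc. ICML*.

Moreno, P., Ho, P., & Vasconcelos, N. (2003). A Kullback-Leibler divergence based kernel for SVM classification in multimedia applications. *NIPS*.

Tan, C., & To, W.-K. (2016). Eventual positivity of Hermitian algebraic functions and associated integral operators. arXiv:1607.06989.

Turán, P. (1984). *On a new method of analysis and its applications*. Wiley.

Varolin, D. (2008). Geometry of Hermitian algebraic functions. Quotients of squared norms. *Amer. J. Math.*, *130*.
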